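# Weight Decay and Noisy Rewards Make the Bootstrap Valid for Off-Policy Evaluation in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to obtain a confidence interval for the value of a policy is to bootstrap fitted $Q$-evaluation (FQE), using weight decay and adding noise to the rewards. Existing guarantees need finitely many states or a finite-dimensional class closed under Bellman updates, or else they cover a biased target. We prove that this procedure covers the true value in continuous spaces when FQE uses a sufficiently rich kernel, such as the tangent kernel of a deep ReLU network in any dimension. The result allows noisy or deterministic dynamics. It needs neither Bellman completeness nor a model of the density ratio. Validity is governed by the relation $n\kappa=O(\sigma^2+R^2)$ between the sample size $n$, the weight decay $\kappa$, the efficient variance $\sigma^2$ and the reward noise $R$, and we show that this relation cannot be weakened. When $\sigma>0$, weight decay of order $1/n$ gives asymptotically exact and efficient intervals. In deterministic environments with $\sigma=0$, reward noise is necessary, and it gives uniformly valid intervals that can shrink faster than $n^{-1/2}$, with the optimal exponent.

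## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy given data collected by another policy. A decision to deploy usually needs an interval, not only an estimate. In control problems this interval must be computed with continuous states, an unknown behavior policy and a large function approximator.

Kostrikov and Nachum [1] proposed a practical recipe: run FQE with weight decay on bootstrap resamples whose rewards have been randomly perturbed. It worked well on continuous control tasks, but their theory does not reach those tasks. Their guarantee for the true value needs every relevant state-action pair to have probability bounded away from zero. They show that bounded density ratios do not give the Hadamard differentiability on which their proof rests. With regularization they obtain coverage of the regularized value only, and the noisy rewards come without a proof. Later work established bootstrap validity for finite-dimensional classes that are closed under the Bellman operator [2, 3].

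Three difficulties stand in the way of a guarantee for the recipe itself.

1. Off-policy FQE can diverge when the class is not Bellman complete.
2. Weight decay creates a bias that resampling does not detect.
3. If the weight decay is small enough to make that bias negligible, the effective number of parameters can be almost $n$. The usual linearization arguments need it to be $o(\sqrt n)$.

We resolve all three for kernel FQE, which includes the infinite-width limit of neural FQE. The outcome is one relation between the two tuning parameters,

$$n\kappa=O(\sigma^2+R^2).\tag{1}$$

Under (1) the bootstrap covers the true value (Theorem 1). For every admissible schedule that violates (1), coverage can drop to zero (Theorem 2). In deterministic environments, enough reward noise gives uniform coverage even if FQE is unstable (Theorem 3), and the resulting intervals attain the optimal width exponent on Sobolev classes (Theorem 4).

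## 2 Background

Consider a Markov decision process (MDP) with standard Borel spaces $\mathcal S,\mathcal A$, initial distribution $\mu_0$ and discount $0<\gamma<1$. Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. For the target policy $\pi$, let

$$f(s,\pi)=\int f(s,a)\,\pi(da|s),\qquad Pf(x)=\mathbb E[f(s',\pi)\mid x].$$

Let $\nu_0$ be the law of the first state-action pair under $\pi$, and let $Q$ be the action-value function of $\pi$. The value is $\rho=(1-\gamma)\nu_0(Q)$, and the discounted occupancy is $d^\pi=(1-\gamma)\sum_t\gamma^t\nu_0P^t$. We call the environment *deterministic* if both rewards and transitions are deterministic.

The data are $n$ transitions $(x_i,r_i,s_i')$ from $n/L$ i.i.d. episodes of fixed length $L$. They are generated by an unknown stationary Markov policy from an arbitrary start distribution. Let $\mu$ be the law of a uniformly chosen pair of an episode, and let $w=d^\pi/\mu$. The case $L=1$ is the i.i.d. model of [1]. Either $\mu_0$ is *known*, or it is *sampled*, meaning that each transition carries an independent draw $s_{0i}\sim\mu_0$, as in [1].

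Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ on $\mathcal X$. FQE with weight decay $\kappa$ starts at zero and iterates

$$Q^{(t+1)}=\arg\min_{f\in\mathcal H}\ \frac1n\sum_i\big(f(x_i)-r_i-\gamma Q^{(t)}(s_i',\pi)\big)^2+\kappa\|f\|_{\mathcal H}^2.\tag{2}$$

Let $\hat Q$ be the limit, or zero if there is none. The estimate is $\hat\rho=(1-\gamma)\nu_0(\hat Q)$. When $\mu_0$ is sampled, $\nu_0(\hat Q)$ is replaced by the average of $\hat Q(s_{0i},\pi)$. For a neural tangent kernel, (2) is the infinite-width limit of training a network with zero initial output and decay toward its initial weights [4, 5].

> **Algorithm 1: Efron's bootstrap with noisy rewards [1].**
> 1. Compute $\hat\rho$.
> 2. Independently draw $I_1,\dots,I_n$ uniformly from $\{1,\dots,n\}$ and $\zeta_1,\dots,\zeta_n$ uniformly from $\{-1,0,1\}$.
> 3. Compute the estimate $\rho^*$ from transitions $I_1,\dots,I_n$ with rewards $r_{I_j}+R\zeta_j$.
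> 4. Let $z_u$ be the $u$-quantile of $\rho^*-\hat\rho$ given the data. Return $C_n=[\hat\rho-z_{1-\alpha/2},\ \hat\rho-z_{\alpha/2}]$.

We use the following assumptions, writing $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Assumption 1 (Realizability).** Rewards are bounded and $Q\in\mathcal H$.

**Assumption 2 (Rich kernel).** The kernel is bounded and measurable. The space $\mathcal H$ is separable, contains the constants and is dense in $L^2(\mu)$. For some $0<p<1$ and $C_1\ge1$,

$$\sup_x f(x)^2\le C_1\kappa^{-p}\big(\|f\|_\mu^2+\kappa\|f\|_{\mathcal H}^2\big)\qquad\text{for all }f\in\mathcal H,\ 0<\kappa\le1.\tag{3}$$

**Assumption 3 (One-step coverage).** For some $C_0$, we have $\nu_0\le C_0\mu$ and $\mu P\le C_0\mu$.

For the last assumption, call $k$ *local* if $\mathcal X$ is a compact metric space whose points are separated by continuous functions $g$ such that

$$(g(x)-g(y))\,k(x,y)=\langle k(x,\cdot),K_g\,k(y,\cdot)\rangle_{\mathcal H}$$

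for some compact operator $K_g$ on $\mathcal H$. Periodic Matérn kernels and deep ReLU tangent kernels are local (Section 5).

**Assumption 4 (Dynamics).** One of the following holds.

- **(a)** $P(\cdot\mid x)\le C_0\mu$ for every $x$.
- **(b)** The kernel is local, and some continuous $v>0$ satisfies $\gamma(v\mu)P\le v\mu$.

Condition (a) describes noisy dynamics and involves no continuity. Condition (b) allows deterministic dynamics. It holds with $v=w$ whenever $w$ is continuous and positive. We do not assume that $P$ maps $\mathcal H$ into itself, or that $\mathcal H$ contains $w$ or the mean reward.

## 3 Validity of the Bootstrap for the True Value

Let $\delta=r+\gamma Q(s',\pi)-Q(x)$, with $x\sim\mu$. For noise levels $R_n\ge0$, define

$$\sigma^2=\mathbb E[w(x)^2\delta^2]+(1-\gamma)^2\operatorname{Var}Q(s_0,\pi),\qquad \tau_n^2=\sigma^2+\tfrac23R_n^2\|w\|_\mu^2 .$$

The second term of $\sigma^2$ is omitted when $\mu_0$ is known, and $\sigma^2$ is then the semiparametric efficiency bound [6]. We call a schedule $\kappa_n\to0$ *admissible* if $\kappa_n\ge n^{-b}$ for some $b<1/p$ and all large $n$. Every schedule $\kappa_n=c/n$ is admissible.

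**Theorem 1 (Correctness for the true value).** *Let Assumptions 1–4 hold and let $\kappa_n$ be admissible. Suppose that $\sigma>0$ or that the environment is deterministic. If the transitions are neither deterministic nor covered by Assumption 4(a), suppose also that $\kappa_n^{-p}\log^2n=o(\sqrt n\,\tau_n)$.*

*Then FQE converges geometrically with probability tending to one. If $n\kappa_n=O(\sigma^2+R_n^2)$, then with $z=\Phi^{-1}(1-\alpha/2)$,*

$$\Pr[\rho\in C_n]=2\Phi(z\tau_n/\sigma)-1+o(1)\ \ge\ 1-\alpha-o(1),\qquad |C_n|=(2z+o_P(1))\frac{\tau_n}{\sqrt n}.$$

*Here $\tau_n/0=\infty$. In particular, if $\sigma>0$, $\kappa_n=O(1/n)$ and $R_n\to0$, then $\sqrt n(\hat\rho-\rho)\Rightarrow\mathcal N(0,\sigma^2)$ and the coverage tends to $1-\alpha$.*

*Proof.* (Sketch) Let $S$ be the population ridge smoother. Under 4(a), $P$ is compact, so $SP\to P$ in norm. Under 4(b), $S$ asymptotically commutes with multiplication by continuous functions. It is therefore almost nonexpansive in $L^2(v\mu)$, where $\gamma P$ is a contraction. In both cases FQE is stable.

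The error is then a weighted average of Bellman residuals, with weights converging to $w$, plus a bias of size $o(\sqrt\kappa)$. The weights depend on the same next states as the residuals. A leave-one-out inequality shows that this dependence is negligible, even when the effective dimension is far above $\sqrt n$. The full proof is in Appendices A.1–A.4. ∎

The theorem does not need an accurate estimate of $Q$. For the ReLU kernel in dimension $d$ with $\kappa=1/n$, our bound on $\|\hat Q-Q\|_\mu$ is only $O_P(n^{-1/(2d+2)})$. The algorithm also resamples single transitions although the data are episodes. This is valid because the leading error terms are martingale differences.

### 3.1 The Relation Between Decay and Noise Is Necessary

Relation (1) cannot be relaxed by any diverging factor. Let $k_m$ denote the periodic Matérn kernel on the torus $\mathbb T^d$, with Fourier coefficients $(1+|j|^2)^{-m}$ and $m>d/2$. For data densities bounded below, it satisfies Assumption 2 with $p=d/(2m)$.

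**Theorem 2 (Necessity).** *Fix $k_m$, $\gamma$, an admissible $\kappa_n$ and any $R_n$. In each case below there is a fixed problem, with known $\mu_0$ and continuous $w\in[1/2,3/2]$, which satisfies Assumptions 1–4 and has $\liminf_n\Pr[\rho\in C_n]=0$.*

1. *If $\liminf(1+R_n^2)/(n\kappa_n)=0$, there is such a problem satisfying Assumption 4(a) with $\sigma>0$.*
2. *If $\liminf R_n^2/(n\kappa_n)=0$, there is such a problem with a deterministic environment.*

*Proof.* See Appendix A.5. ∎

By the second case, no admissible weight decay makes the noise-free bootstrap valid for all deterministic environments.

### 3.2 Noisy Rewards in Deterministic Environments

Kostrikov and Nachum suggest that reward noise on the scale of the $Q$-values should prevent undercoverage. We prove a version of this for deterministic environments, with the scale measured by $\|Q\|_{\mathcal H}$. It does not need Assumption 4.

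Since (2) may then diverge, we compute each replicate by solving the linear fixed-point equation of (2). If that equation is singular, we record $\pm\infty$ with a fair random sign. Let $C_n'$ be the percentile interval, whose endpoints are the $\alpha/2$ and $1-\alpha/2$ quantiles of $\rho^*$.

**Theorem 3 (Uniform coverage without stability).** *Let the environment be deterministic with known $\mu_0$, and let Assumptions 1–3 hold. Let $\kappa_n$ be admissible, $\alpha\le1/4$, $R_n>0$ and*

$$R_n\ge26\sqrt{C_0\,n\kappa_n}\;\|Q\|_{\mathcal H}.$$

*Then $\Pr[\rho\in C_n']\to1$, uniformly over all such problems with the same $k,\gamma,L,C_0,C_1,p$.*

*Proof.* See Appendix A.6. ∎

The reason is that instability amplifies the injected noise at least as much as it amplifies the bias, up to a constant factor.

Reward noise need not limit the interval to the rate $n^{-1/2}$. Fix $k_m$ and $\gamma$. Let $\mathcal C$ be the class of deterministic problems on $\mathcal X=\mathbb T^d$ with $L=1$ and known $\mu_0$, in which $\mu$ has a density in $[1/2,3/2]$ and

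$$\|Q\|_{\mathcal H}\le1,\qquad \nu_0\le2\mu,\qquad \gamma\mu P\le\mu .$$

**Theorem 4 (Optimal width).** *Let $\alpha\le1/4$ and $C_0=\max(2,1/\gamma)$.*

1. *For $0<e<m/d$, take $\kappa_n=n^{-2e}$ and $R_n=26\sqrt{C_0n\kappa_n}$. Uniformly on $\mathcal C$, the interval $C_n'$ has coverage tending to one and width $O_P(n^{-e})$.*
2. *For $e>m/d$, any intervals with coverage at least $3/4-o(1)$ uniformly on $\mathcal C$ satisfy $\liminf_n\sup_{\mathcal C}\Pr[\text{width}>n^{-e}]\ge1/2$.*

*Proof.* See Appendix A.7. ∎

The optimal exponent $m/d$ exceeds $1/2$.

## 4 Related Work

Hanna et al. [7] bootstrapped learned models for OPE, and [1] gave the analysis and the algorithm from which we start. Hao et al. [2] proved efficiency and bootstrap consistency for linear FQE under Bellman completeness, resampling whole episodes. Zhang et al. [3] extended this to smooth parametric classes. Recent model-based bootstraps [8, 9] treat tabular problems. To our knowledge, Theorem 1 is the first bootstrap guarantee for the true value for FQE in an infinite-dimensional class without completeness.

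Other work gives nonparametric guarantees without the bootstrap. Shi et al. [10] use sieves with smooth dynamics. Kallus and Uehara [6] estimate both $Q$ and $w$ under a condition on the product of their errors. Wang et al. [11] obtain root-$n$ rates for FQE under completeness and realizability of the ratios. Duan et al. [12] analyze on-policy kernel temporal difference methods. For one-step problems, Hirshberg et al. [13] showed that kernel ridge regression with a penalty of order $1/n$ can be efficient without smooth density ratios. Our treatment of the bias follows their idea.

Contraction in the on-policy norm goes back to Tsitsiklis and Van Roy [14], and the stability of linear FQE is characterized in [15]. Van der Laan and Kallus [16] avoid completeness by weighting the regressions with occupancy ratios. We show that a local kernel obtains the same stability without weights. Assumption 4(a) is a form of the concentrability condition of [17].

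Lemma 3 is a version of the covariance identity for discrete Skorokhod integrals [18]. The lower bound in Theorem 4 uses mixtures with matched moments, as in [19, 20]. Reward perturbation was used for bandit exploration in [21].

## 5 Examples

We report no experiments. Instead we verify the assumptions in standard cases.

**Proposition 1.** *The following kernels are local and satisfy Assumption 2.*

1. *The kernel $k_m$, with $p=d/(2m)$, if $\mu$ has a density bounded below.*
2. *The tangent kernel of a bias-free ReLU network with at least two hidden layers, with $p=d/(d+1)$. Here $\mathcal X$ is a compact subset of an open hemisphere of $\mathbb S^d$, $d\ge2$, and $\mu$ gives mass at least $c\,r^d$ to every ball of radius $r\le1$ centered in $\mathcal X$.*

*Proof.* See Appendix A.8. ∎

Bounded inputs in $\mathbb R^d$ are placed in such a hemisphere by appending a constant coordinate and normalizing.

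Assumption 4(a) holds if the transitions and the target policy have bounded densities and the density of $\mu$ is bounded below.

For a deterministic example, let states and actions lie in a torus, with $s'=F(s)+a$. Suppose that $F$ and the reward are smooth, and that both policies and both start distributions have smooth positive densities. The state chain under $\pi$ has the smooth positive transition density $\pi(s'-F(s)\mid s)$, and likewise under the behavior policy. So $Q$ is smooth, and $w$ is continuous and positive. Assumptions 1–4 then hold for $k_m$, however different the two policies are.

## 6 Conclusion

Under our assumptions, bootstrapped kernel FQE covers the true value whenever $n\kappa=O(\sigma^2+R^2)$, and this relation is sharp. Weight decay and noisy rewards should therefore be tuned together.

Theorem 1 is asymptotic for each fixed MDP, so it does not conflict with worst-case lower bounds under realizability [22]. We have not shown that the lower limit on $\kappa$ is sharp, nor the extra condition for general random transitions. Networks that learn their features are outside our analysis.

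## Broader Impact

These results give conditions under which an evaluation method used for deployment decisions can be trusted. Realizability and coverage cannot generally be checked from logged data. The intervals do not protect against their failure.

## A Proofs

Throughout, $n$ is large, $C$ and $c$ are positive constants independent of $n$, and $\top$ denotes the adjoint. Write $\kappa=\kappa_n$, $R=R_n$ and

$$N=C_1\kappa^{-p}\le C_1n^{bp},\qquad \epsilon_n=n^{-(1-bp)/4},\qquad \Delta=\operatorname{ess\,sup}|\delta|.$$

### A.1 Stability of the Population Iteration

Give $\mathcal H$ the inner product $\langle f,g\rangle=\mu(fg)+\kappa\langle f,g\rangle_{\mathcal H}$. Norms without a subscript refer to it, or are operator norms. Define $\phi_x,\psi_s,h,q\in\mathcal H$ by

$$\langle\phi_x,f\rangle=f(x),\quad\langle\psi_s,f\rangle=f(s,\pi),\quad\langle h,f\rangle=(1-\gamma)\nu_0(f),\quad\langle q,f\rangle=\kappa\langle Q,f\rangle_{\mathcal H}.$$

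Then $\|\phi_x\|^2,\|\psi_s\|^2\le N$ and $\|h\|^2\le C_0$. By Jensen's inequality, $P$ has norm at most $\sqrt{C_0}$ on $L^2(\mu)$.

Let $J$ and $\iota$ be the inclusion of $\mathcal H$ in $L^2(\mu)$, under the new and the original inner product respectively. The map $\iota$ is Hilbert–Schmidt with dense range, and letting $\kappa\to0$ in (3) shows that it is injective. So $T=\iota\iota^\top$ has an orthonormal eigenbasis $e_j$ with eigenvalues $\lambda_j>0$, and the functions $\sqrt{\lambda_j}e_j$ form an orthonormal basis for $\langle\cdot,\cdot\rangle_{\mathcal H}$.

The smoother $S=JJ^\top=T(T+\kappa)^{-1}$ has norm at most one and tends strongly to $I$. By dominated convergence,

$$\|q\|^2=\kappa\sum_j\frac{\kappa}{\lambda_j+\kappa}\langle Q,\sqrt{\lambda_j}e_j\rangle_{\mathcal H}^2=o(\kappa),\qquad\text{and}\qquad \|q\|^2\le\kappa\|Q\|_{\mathcal H}^2.\tag{4}$$

Put $B=\gamma J^\top PJ$ and $A=I-B$.

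**Lemma 1.** *Under Assumptions 1–4, $w\in L^2(\mu)$, and there is $t_0$ such that $\|B^{t_0}\|\le1/4$ for all small $\kappa$. Moreover $\|A^{-1}\|\le C$, and $u=A^{-\top}h$ satisfies $\|u\|\le C$ and $\|u-w\|_\mu\to0$.*

*Proof.* We first show that for each fixed $t$,

$$\|(\gamma P)^t\|\le C\gamma^{t/2},\qquad\limsup_{\kappa\to0}\|(\gamma SP)^t\|\le C\gamma^{t/2},\tag{5}$$

with $C$ independent of $t$.

Under 4(a), $\sup|Pf|\le\sqrt{C_0}\|f\|_\mu$, so $\|P^t\|\le\sqrt{C_0}$. The operator $P$ has a bounded integral kernel with respect to $\mu$, so it is compact. Hence $\|SP-P\|\to0$, which gives (5).

Under 4(b), let $M_g$ be multiplication by $g$. For $g$ as in the definition of locality, $M_gT-TM_g=\iota K_g\iota^\top$. Since $S=I-\kappa(T+\kappa)^{-1}$,

$$M_gS-SM_g=\Gamma K_g\Gamma^\top,\qquad\Gamma=\sqrt\kappa\,(T+\kappa)^{-1}\iota .$$

In the fixed bases above, $\Gamma$ is diagonal with entries $\sqrt{\kappa\lambda_j}/(\lambda_j+\kappa)\le1/2$. It therefore tends strongly to zero. As $K_g$ is compact, $\|M_gS-SM_g\|\to0$.

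The continuous functions with this last property form a closed algebra containing the constants. By the Stone–Weierstrass theorem, every continuous function has the property. Taking $g=\sqrt v$ shows that the norm of $S$ on $L^2(v\mu)$, which equals $\|M_gSM_g^{-1}\|$, is at most $1+o(1)$. Also,

$$\int(\gamma Pf)^2v\,d\mu\le\gamma^2\int P(f^2)\,v\,d\mu\le\gamma\int f^2v\,d\mu .$$

The norms of $L^2(\mu)$ and $L^2(v\mu)$ are equivalent, so (5) follows.

Since $B^{t+1}=\gamma J^\top P(\gamma SP)^tJ$, (5) provides $t_0$. The Neumann series then bounds $A^{-1}$ and $u$. With $w_0=d\nu_0/d\mu$, (5) also shows that $w=(1-\gamma)\sum_t(\gamma P^\top)^tw_0$ lies in $L^2(\mu)$. Using $h=(1-\gamma)J^\top w_0$ and $w=(1-\gamma)w_0+\gamma P^\top w$, we get

$$A^\top J^\top w=h+\gamma J^\top P^\top(w-Sw).$$

Thus $\|u-J^\top w\|\le C\|w-Sw\|_\mu\to0$. Finally, $JJ^\top w=Sw\to w$. ∎

### A.2 Concentration and an Identity for the Error

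We treat the original sample and a resample together. For a resample, let $W_i$ be the number of times transition $i$ is drawn, and let $Z_i=\sum_{j:I_j=i}\zeta_j$. For the original sample, let $W_i=1$ and $Z_i=0$.

Write $\phi_i=\phi_{x_i}$, $\psi_i=\psi_{s_i'}$ and $(\phi\otimes\psi)f=\langle\psi,f\rangle\phi$. Define

$$\hat G=I-J^\top J+\frac1n\sum_iW_i\phi_i\otimes\phi_i,\qquad\hat B=\frac\gamma n\sum_iW_i\phi_i\otimes\psi_i,\qquad\hat D=\frac1n\sum_iW_i\psi_i\otimes\psi_i,$$

and $\hat A=\hat G-\hat B$. The means of $\hat G,\hat B,\hat D$ are $I$, $B$ and an operator $D$ with $\|D\|\le C_0$.

Call $W$ *regular* if $\max_iW_i\le\log n$ and the average weight at each of the $L$ positions in an episode is within $n^{-1/3}$ of one. This has probability tending to one. Let $\Omega$ be the event that $\hat G,\hat B,\hat D$ are all within $\epsilon_n$ of their means.

**Lemma 2.** *Under Assumptions 2 and 3, $\Pr[\Omega^c\mid W]\le n^{-10}$ for every regular $W$. The required size of $n$ depends only on $L,C_0,C_1,p$ and the schedule.*

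*Proof.* We use the following consequence of [23, Theorem 7.3.1]. Let $X_j$ be independent centered matrices with $\|X_j\|\le U$. Suppose that $\sum\mathbb EX_jX_j^\top$ and $\sum\mathbb EX_j^\top X_j$ have norm at most $V$ and trace at most $NV$. Then

$$\Pr\Big[\Big\|\sum X_j\Big\|\ge t\Big]\le12N\exp\Big(-\frac{t^2}{2V+2Ut/3}\Big)\qquad\text{for }t\ge\sqrt V+U/3.$$

Finite-dimensional projection extends this to our operators.

Given $W$, let $X_j$ be the centered contribution of episode $j$ to one of the three sums. We have $(\phi\otimes\psi)^\top(\phi\otimes\psi)\preceq N\psi\otimes\psi$, and similarly for the other products. Both $\mathbb E\phi_i\otimes\phi_i$ and $\mathbb E\psi_i\otimes\psi_i$ have norm at most $LC_0$ and trace at most $N$. So we can take $U=CN\log n/n$ and $V=CN\log^2n/n$.

With $t=\epsilon_n/2$, the bound is at most $12N\exp(-cn^{(1-bp)/2}/\log^2n)$. By regularity, the conditional means differ from $I,B,D$ by $O(n^{-1/3})=o(\epsilon_n)$. ∎

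Write $\|f\|_n^2=n^{-1}\sum_iW_if(x_i)^2$. On $\Omega$, every $f\in\mathcal H$ satisfies $\|f\|_n^2\le\langle f,\hat Gf\rangle\le2\|f\|^2$.

Iteration (2) reads

$$\hat GQ^{(t+1)}=\hat BQ^{(t)}+\frac1n\sum_i(W_ir_i+RZ_i)\phi_i .$$

Suppose that $\hat A$ is invertible, and put $\hat u=\hat A^{-\top}h$. Since $(I-J^\top J)Q=q$, the fixed point $\hat Q$ satisfies

$$\hat Q-Q=\hat A^{-1}\Big[\frac1n\sum_i(W_i\delta_i+RZ_i)\phi_i-q\Big],\tag{6}$$

$$(1-\gamma)\nu_0(\hat Q)-\rho=\frac1n\sum_i\hat u(x_i)(W_i\delta_i+RZ_i)-\langle\hat u,q\rangle.\tag{7}$$

Under Assumptions 1–4, Lemma 1 shows that on $\Omega$,

$$\|(\hat G^{-1}\hat B)^{t_0}\|\le\tfrac12,\qquad\|\hat A^{-1}\|\le C,\qquad\|\hat u\|\le C,\qquad\|\hat u-u\|\le C\epsilon_n.\tag{8}$$

In particular, FQE converges geometrically on $\Omega$.

### A.3 Dependence Between Weights and Residuals

**Lemma 3.** *Let $Y_1,Y_2,\dots$ be finitely many independent variables. Let $\delta_i$ be a centered function of $Y_i$ with $|\delta_i|\le\Delta$. Let $g_i$ and $g_{ij}$ be bounded functions of all the variables, where $g_{ij}$ does not depend on $Y_j$. Then*

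$$\mathbb E\Big|\sum_i\delta_ig_i\Big|\le2\Delta\sum_i\mathbb E|g_i-g_{ii}|+\Delta\Big(\sum_i\mathbb Eg_i^2+\sum_{i\ne j}\mathbb E(g_i-g_{ij})^2\Big)^{1/2}.$$

*Proof.* Let $\mathbb E_i$ integrate out $Y_i$. Replacing each $g_i$ by $\mathbb E_ig_i$ costs at most the first term. Put $a_i=\delta_i\mathbb E_ig_i$. Then $\mathbb E_ia_i=0$ and $\mathbb Ea_i^2\le\Delta^2\mathbb Eg_i^2$. For $i\ne j$, expanding the product shows that

$$\mathbb E[a_ia_j]=\mathbb E[(a_i-\mathbb E_ja_i)(a_j-\mathbb E_ia_j)].$$

Here $a_i-\mathbb E_ja_i=\delta_i\mathbb E_i(g_i-\mathbb E_jg_i)$, which has second moment at most $\Delta^2\mathbb E(g_i-g_{ij})^2$. Apply $xy\le(x^2+y^2)/2$ and sum to bound $\mathbb E(\sum a_i)^2$. ∎

**Lemma 4.** *Under Assumptions 1–4,*

$$\frac1n\sum_iW_i\delta_i(\hat u-u)(x_i)=\Delta\cdot\big[o_P(n^{-1/2})+O_P(N\log^2n/n)\big].$$

*The $O_P$ term can be dropped if Assumption 4(a) holds or the transitions are deterministic.*

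*Proof.* Fix a regular $W$. If the transitions are deterministic, condition on all states and actions. Then $\hat u$ is fixed and the $\delta_i$ are independent and centered. On $\Omega$ the variance is at most $C\Delta^2\epsilon_n^2\log n/n$, which proves the claim.

In general, it suffices to treat one position $l\le L$. Index transitions by episode $j$ and position $t$, and abbreviate $x_j=x_{jl}$, $W_j=W_{jl}$, $\delta_j=\delta_{jl}$. Condition on every episode up to and including its pair $x_j$, and let $Y_j$ be the rest of episode $j$. The $Y_j$ are independent and the $\delta_j$ are centered. We apply Lemma 3 conditionally and then average, using Jensen's inequality for the square root.

*Leaving out one continuation.* Write $\hat A=\hat A_j+F_j$, where $F_j$ collects the terms that involve $Y_j$:

$$\langle g,F_jf\rangle=\frac1n\sum_{t>l}W_{jt}\,g(x_{jt})f(x_{jt})-\frac\gamma n\sum_{t\ge l}W_{jt}\,g(x_{jt})f(s'_{jt},\pi).$$

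If $\|\hat A_j-A\|\le1/(2\|A^{-1}\|)$, set $\hat u_j=\hat A_j^{-\top}h$ and $f_j=\hat A_j^{-1}\phi_{x_j}$. Otherwise set both to zero. Neither depends on $Y_j$, and $\|\hat u_j\|\le C$, $\|f_j\|\le C\sqrt N$.

Since $\|F_j\|\le2LN\log n/n\to0$, the first alternative holds on $\Omega$. There,

$$\hat u-\hat u_j=-\hat A_j^{-\top}F_j^\top\hat u,\qquad(\hat u-\hat u_j)(x_j)=-\langle\hat u,F_jf_j\rangle .$$

Define

$$U_j^2=1_\Omega\sum_tW_{jt}\hat u(x_{jt})^2,\qquad|f|_j^2=\sum_{t>l}f(x_{jt})^2+\sum_{t\ge l}f(s'_{jt},\pi)^2 .$$

Then $\sum_jU_j^2\le Cn$ and $|f|_j^2\le2LN\|f\|^2$. By Cauchy–Schwarz, $|\langle\hat u,F_jf\rangle|\le C\sqrt{\log n}\,U_j|f|_j/n$ on $\Omega$. Hence, on $\Omega$,

$$\|\hat u-\hat u_j\|\le\frac{C\sqrt{N\log n}}nU_j,\qquad|(\hat u-\hat u_j)(x_j)|\le\frac{C\sqrt{\log n}}nU_j|f_j|_j.\tag{9}$$

*Applying Lemma 3.* Take

$$g_i=1_\Omega W_i(\hat u-u)(x_i),\qquad g_{ij}=W_i(\hat u_j-u)(x_i).$$

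All these functions are bounded by $C\sqrt N\log n\le n$. By Lemma 2, $\Omega^c$ therefore contributes $o(1)$ to each sum in Lemma 3. On $\Omega$, (8) and (9) give

$$\sum_ig_i^2\le Cn\epsilon_n^2\log n=o(n),\qquad\sum_{i,j}(g_i-g_{ij})^2\le2n\log n\sum_j\|\hat u-\hat u_j\|^2\le CN\log^2n=o(n).$$

By (9) and Cauchy–Schwarz,

$$\sum_j\mathbb E\,1_\Omega|g_j-g_{jj}|\le C(\log n)^{3/2}\max_j\big(\mathbb E|f_j|_j^2\big)^{1/2}.\tag{10}$$

Always $|f_j|_j^2\le CN^2$, which proves the general statement.

Now assume 4(a). Taking marginals shows that the law of the next state, given any pair, is at most $C_0$ times the state marginal of $\mu$. Logged actions follow a stationary Markov policy. So the law of the next logged pair is at most $C_0\mu$, as is the law of the next pair under $\pi$. Since $f_j$ does not depend on $Y_j$,

$$\mathbb E|f_j|_j^2\le2LC_0\,\mathbb E\|f_j\|_\mu^2\le CN.$$

Thus (10) is $o(\sqrt n)$. ∎

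### A.4 Proof of Theorem 1

Let $\eta_i=w(x_i)\delta_i$, and add $(1-\gamma)Q(s_{0i},\pi)-\rho$ to it if $\mu_0$ is sampled. Let $\beta_n=-\langle u,q\rangle$. It is nonrandom, and $\beta_n=o(\sqrt\kappa)$ by (4).

We first prove, without using (1), that the estimate $\tilde\rho$ from either the original sample or a resample satisfies

$$\tilde\rho-\rho=\beta_n+\frac1n\sum_iW_i\eta_i+\frac Rn\sum_iw(x_i)Z_i+O_P(\epsilon_n\sqrt\kappa)+o_P(\tau_n/\sqrt n).\tag{11}$$

The hypotheses and $\|w\|_\mu\ge1$ give $\Delta+R=O(\tau_n)$. We start from (7) and work on $\Omega$.

- **Bias.** By (4) and (8), $\langle\hat u-u,q\rangle=O(\epsilon_n\sqrt\kappa)$.
- **Bellman residuals.** Lemma 4 replaces $\hat u$ by $u$ at cost $o_P(\tau_n/\sqrt n)$. The residuals are martingale differences, and $\mathbb EW_i^2\le2$. So replacing $u$ by $w$ makes an error with second moment at most $2\Delta^2\|u-w\|_\mu^2/n$.
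- **Injected noise.** Given the data and $W$, replacing $\hat u$ by $w$ makes a centered error with variance $\frac{2R^2}{3n}\|\hat u-w\|_n^2$. Here $\|\hat u-u\|_n\le C\epsilon_n$ and $\mathbb E\|u-w\|_n^2=\|u-w\|_\mu^2\to0$.
- **Sampled initial states.** These add $\frac{1-\gamma}n\sum_iW_i[\hat Q(s_{0i},\pi)-\nu_0(\hat Q)]$. The $s_{0i}$ are independent of $(\hat Q,W)$, and $\nu_0\le C_0\mu$. So replacing $\hat Q$ by $Q$ costs $O_P(\|\hat Q-Q\|/\sqrt n)$. The summands in (6) are orthogonal in mean square, so $\|\hat Q-Q\|=O_P(\sqrt\kappa+(\Delta+R)\sqrt{N/n})$.

This proves (11).

Under (1), $\sqrt\kappa=O(\tau_n/\sqrt n)$. Writing $\bar\eta$ for the average of the $\eta_i$, we get

$$\frac{\sqrt n(\hat\rho-\rho)}{\tau_n}=\frac{\sqrt n\,\bar\eta}{\tau_n}+o_P(1),$$

$$\frac{\sqrt n(\rho^*-\hat\rho)}{\tau_n}=\frac1{\sqrt n\,\tau_n}\sum_{j=1}^n\big(\eta_{I_j}-\bar\eta+Rw(x_{I_j})\zeta_j\big)+o_P(1).$$

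The $\eta_i$ within an episode are uncorrelated. The central limit theorem over episodes therefore gives $\sqrt n\,\bar\eta\Rightarrow\mathcal N(0,\sigma^2)$.

Given the data, the summands in the second display are i.i.d. and centered. By the law of large numbers their variance is $\tau_n^2(1+o_P(1))$. Square integrability gives $\max_i(|\eta_i|+w(x_i))=o_P(\sqrt n)$, and $\eta_i=0$ if $\sigma=0$. So Lindeberg's condition holds in probability. The remainder is conditionally negligible by Markov's inequality.

Hence $\sqrt n\,z_u/\tau_n\to\Phi^{-1}(u)$ in probability. Since $\rho\in C_n$ exactly when $z_{\alpha/2}\le\hat\rho-\rho\le z_{1-\alpha/2}$, the theorem follows. ∎

### A.5 Proof of Theorem 2

Take $L=1$, one action, state space $\mathbb T^d$ and uniform $\mu$.

- In case 1, the next state is uniform, and the reward is its mean plus an independent random sign. Put $\theta=0$.
- In case 2, $s'=s$ and the reward is deterministic. Put $\theta=1$.

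These satisfy 4(a), and 4(b) with $v=1$, respectively. For $j\ge1$, the function $e_j(x)=\sqrt2\cos(2\pi jx_1)$ has $Pe_j=\theta e_j$ and $Te_j=\lambda_je_j$, where $\lambda_j=(1+j^2)^{-m}$.

Let $a_l=4^{-l}$ for $l\ge1$. The hypothesis and $\lambda_{j+1}/\lambda_j\to1$ allow us to choose increasing sequences $n_l,j_l$ such that

$$\epsilon_{n_l}+\frac{1-\theta+R_{n_l}}{\sqrt{n_l\kappa_{n_l}}}\le\frac{a_l^2}l,\qquad\frac{\kappa_{n_l}}4\le\lambda_{j_l}\le\kappa_{n_l}.$$

Let $\mu_0$ have density $w_0=1+\sum_la_le_{j_l}$. Let $Q=\sum_la_l\sqrt{\lambda_{j_l}}e_{j_l}\in\mathcal H$, and take the mean reward to be $Q-\gamma PQ$. Then $w_0$ and $w$ are continuous with values in $[1/2,3/2]$, and Assumptions 1–4 hold.

As functions, $q=(I-S)Q$ and $Af=f-\gamma SPf$. With $S_j=\lambda_j/(\lambda_j+\kappa)$,

$$-\beta_n=\langle h,A^{-1}q\rangle=(1-\gamma)\sum_la_l^2\sqrt{\lambda_{j_l}}\;\frac{1-S_{j_l}}{1-\gamma\theta S_{j_l}}.$$

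All terms are positive. Keeping the $l$-th gives $|\beta_{n_l}|\ge(1-\gamma)a_l^2\sqrt{\kappa_{n_l}}/4$.

Since $\tau_n=O(1-\theta+R_n)$, every other term on the right of (11) is $o_P(|\beta_n|)$ along $n_l$. Thus $\hat\rho-\rho=\beta_n(1+o_P(1))$, while $\rho^*-\hat\rho$ and its conditional quantiles are $o_P(|\beta_n|)$. The coverage tends to zero along $n_l$. ∎

### A.6 Proof of Theorem 3

Condition on data and resampled indices for which $\Omega$ holds and $\hat A$ is invertible. On $\Omega$ we have $\|\hat G^{-1}\|\le2$ and $\|\hat D\|\le2C_0$. Cauchy–Schwarz gives $\|\hat B^\top\hat u\|\le\sqrt{2C_0}\|\hat u\|_n$. Since $\hat G\hat u=h+\hat B^\top\hat u$,

$$\|\hat u\|\le2\sqrt{C_0}\,\big(1+\sqrt2\,\|\hat u\|_n\big).\tag{12}$$

Testing $\hat A^\top\hat u=h$ against the constant function gives

$$1-\gamma=\frac{1-\gamma}n\sum_iW_i\hat u(x_i)+\kappa\langle\hat u,1\rangle_{\mathcal H}\le(1-\gamma)\|\hat u\|_n+\sqrt\kappa\,\|1\|_{\mathcal H}\|\hat u\|.$$

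Together with (12), this forces $\|\hat u\|_n\ge1/2$ for small $\kappa$. Then (12) gives $\|\hat u\|\le7\sqrt{C_0}\|\hat u\|_n$.

All $\delta_i$ vanish, so (7) reads

$$\rho^*-\rho=X-\langle\hat u,q\rangle,\qquad X=\frac Rn\sum_j\hat u(x_{I_j})\zeta_j .$$

The variable $X$ is symmetric, with standard deviation $\varsigma=R\sqrt{2/(3n)}\,\|\hat u\|_n>0$ and $\mathbb EX^4\le3\varsigma^4$. By (4) and the condition on $R$,

$$|\langle\hat u,q\rangle|\le\frac{7\sqrt{3/2}}{26}\,\varsigma<\frac\varsigma3 .$$

By the Paley–Zygmund inequality and symmetry, each of $X>\varsigma/3$ and $X<-\varsigma/3$ has probability at least $(8/9)^2/6=32/243$. So each of $\rho^*>\rho$ and $\rho^*<\rho$ has conditional probability at least $32/243$. By our convention this also holds when $\hat A$ is singular.

Now $0.95\cdot32/243>1/8\ge\alpha/2$. Thus $\rho\in C_n'$ whenever $\Pr[\Omega\mid\text{data}]\ge0.95$. Markov's inequality gives $\Pr[\rho\notin C_n']\le20\Pr[\Omega^c]$, which tends to zero uniformly by Lemma 2. ∎

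### A.7 Proof of Theorem 4

**Upper bound.** The schedule is admissible because $2e<2m/d=1/p$, so Theorem 3 gives the coverage. On $\mathcal C$, the condition $\gamma\mu P\le\mu$ gives $\|B\|\le\sqrt\gamma$. Hence $\hat A$ is invertible and $\|\hat u\|\le C$ on $\Omega$, uniformly. By (4) and (7), $\mathbb E[1_\Omega(\rho^*-\rho)^2]\le C\kappa$. Markov's inequality places both quantiles within $O_P(\sqrt\kappa)$ of $\rho$, uniformly.

**Lower bound.** Fix an integer $K$ with $(1+2/K)m/d<e$. Let $t_l=1/2+l/K$ for $0\le l\le K$. Let the pair $(t,\xi)$ equal $(t_l,(-1)^l)$ with probability proportional to $\binom Kl/t_l$. The $K$-th finite difference annihilates polynomials of degree below $K$, and $1/t$ is strictly completely monotone. Therefore

$$\mathbb E[\xi t^i]=0\quad(1\le i\le K),\qquad\mathbb E\xi>0.\tag{13}$$

Take one action, $s'=s$ and uniform $\mu_0$. Divide $\mathbb T^d$ into $M^d\asymp n^{1+2/K}$ equal cubes, and split each cube into two equal halves. Draw an independent pair $(t^{(j)},\xi^{(j)})$ for each cube $j$. Give $\mu$ density $t^{(j)}$ on the first half and $2-t^{(j)}$ on the second.

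Let $\chi_j$ be a fixed smooth nonnegative bump, translated and dilated so that it is supported in the first half of cube $j$. Consider the two random problems

$$Q^\pm=\pm cM^{-m}\sum_j\xi^{(j)}\chi_j,\qquad r=(1-\gamma)Q^\pm .$$

The sum of bumps has Sobolev norm $O(M^m)$ of order $m$. This is immediate for integer orders and follows by interpolation otherwise. So for small $c$ these problems lie in $\mathcal C$. By the law of large numbers, their values are $\pm c'M^{-m}(1+o_P(1))$ for some $c'>0$.

Under both mixtures, the cube labels of the observations are i.i.d. uniform. Given the labels, different cubes are independent. Consider a cube with $i$ observations in its first half and $i'$ in its second, where $i+i'\le K$.

- If no observation meets $\{\chi_j>0\}$, the two likelihoods agree.
- Otherwise $i\ge1$, and the rewards reveal one sign. The likelihoods then differ by a multiple of $\mathbb E[\xi t^i(2-t)^{i'}]$, which is zero by (13).

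So the total variation distance between the mixtures is at most the probability that some cube contains more than $K$ observations. This is at most $n^{K+1}M^{-dK}\to0$.

Under the $+$ mixture, an interval with the stated coverage contains a point above $c'M^{-m}/2$ with probability at least $3/4-o(1)$. By the total variation bound, the same holds for a point below $-c'M^{-m}/2$. Its width is therefore at least $c'M^{-m}\gg n^{-e}$ with probability at least $1/2-o(1)$. ∎

### A.8 Proof of Proposition 1

**Matérn kernel.** Let $\lambda_j=(1+|j|^2)^{-m}$ and $e_j(x)=e^{2\pi\mathrm i\,j\cdot x}$ for $j\in\mathbb Z^d$. The space $\mathcal H$ contains all trigonometric polynomials. If the density of $\mu$ is at least $c$, Cauchy–Schwarz on the Fourier series gives (3) with factor

$$\sum_j(c+\kappa/\lambda_j)^{-1}\le C\kappa^{-d/(2m)}.$$

For a coordinate vector $l$,

$$(e_l(x)-e_l(y))k_m(x,y)=\sum_j(\lambda_j-\lambda_{j+l})\,e_{j+l}(x)\overline{e_j(y)}.$$

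In the basis $\sqrt{\lambda_j}e_j$, this is a weighted shift with weights $(\lambda_j-\lambda_{j+l})/\sqrt{\lambda_j\lambda_{j+l}}\to0$, so it is compact. The real and imaginary parts of the $e_l$ separate points, which proves locality.

**ReLU kernel.** Write $k(x,y)=\varphi(x\cdot y)$, and let $\lambda_j$ be its eigenvalue on spherical harmonics of degree $j$. We use two results of Bietti and Bach [24, Theorem 1 and Corollary 3].

1. Suppose that a profile $\varphi$ is smooth on $(-1,1)$, and that $\varphi(\pm(1-t))$ equals a polynomial plus $c_\pm\sqrt t+o(\sqrt t)$ as $t\downarrow0$, with expansions that can be differentiated. If $|c_+|\ne|c_-|$, its eigenvalues are asymptotic to $C_d\,(c_++(-1)^jc_-)\,j^{-d-1}$, with $C_d\ne0$.
2. The deep ReLU tangent kernel has such expansions, with $c_+\ne0$, and $\lambda_j\asymp j^{-d-1}$ for large $j$.

The Maclaurin coefficients of $\varphi$ are nonnegative, so $\lambda_{j+2}>0$ implies $\lambda_j>0$. All eigenvalues are thus positive, and $\mathcal H$ contains all polynomials.

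The expansion at $1$ gives $|f(x)-f(y)|\le C|x-y|^{1/2}\|f\|_{\mathcal H}$. Averaging over a ball of radius $r$ yields

$$|f(x)|\le Cr^{-d/2}\|f\|_\mu+Cr^{1/2}\|f\|_{\mathcal H}.$$

Taking $r=\kappa^{1/(d+1)}$ proves (3).

On $\mathcal X$, inner products are bounded away from $-1$. Multiply $\varphi$ by a smooth cutoff that vanishes near $-1$ and leaves $k$ unchanged on $\mathcal X\times\mathcal X$. The new profile has $c_-=0$, so its eigenvalues satisfy $\tilde\lambda_{j+1}-\tilde\lambda_j=o(j^{-d-1})$.

Let $g$ be a coordinate function, and let $\Pi_j$ project onto harmonics of degree $j$. Multiplication by $g$ changes the degree by exactly one. So in the normalized harmonic basis, $(g(x)-g(y))k(x,y)$ is represented on $\mathcal X\times\mathcal X$ by

$$\sum_{|i-j|=1}\frac{\tilde\lambda_j-\tilde\lambda_i}{\sqrt{\lambda_i\lambda_j}}\,\Pi_iM_g\Pi_j .$$

The coefficients tend to zero, so this operator is compact. Its compression to the closed span of $\{k(x,\cdot):x\in\mathcal X\}$ is the required $K_g$. ∎
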